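# A Rank-One Proof of the Recovery Guarantees for Schatten-$p$ Quasi-Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malek-Mohammadi, Babaie-Zadeh and Skoglund stated that guarantees for $\ell_p$ quasi-norm minimization based on the restricted isometry property (RIP) carry over to Schatten-$p$ quasi-norm minimization. The difficult ingredient is the concave Mirsky inequality. We prove it in one paragraph, by adding rank-one matrices one at a time and sliding non-overlapping intervals toward the origin. Short proofs of their null space condition and of both of their explicit RIP bounds follow, with no loss in thresholds or constants. Their general transfer theorem is false as printed, as we show by a $2\times2$ example, and we prove a corrected form. Exact recovery, and all error bounds derived from the usual tube and cone constraints, transfer unchanged. Any bound valid for all feasible points of quasi-norm at most that of the signal transfers after the signal is scaled by at most $2^{1/p}$.

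## 1. Introduction

In low-rank recovery, a matrix $X_0\in\mathbb R^{n_1\times n_2}$ is to be estimated from $b=\mathcal A(X_0)+e$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $\|e\|_2\le\epsilon$. Since minimizing the rank is NP-hard in general [1], one fixes $p\in(0,1]$ and considers

$$\min_X\|X\|_p^p\quad\text{subject to}\quad\|\mathcal A(X)-b\|_2\le\epsilon,\tag{1}$$

where $\|X\|_p^p=\sum_i\sigma_i^p(X)$. For $p=1$ this is nuclear norm minimization. Its counterpart for sparse vectors is

$$\min_x\|x\|_p^p\quad\text{subject to}\quad\|Ax-b_v\|_2\le\epsilon.\tag{2}$$

Oymak, Mohan, Fazel and Hassibi [2] transferred guarantees from (2) to (1) for $p=1$. For $p<1$, they conjectured that

$$\sum_i|\sigma_i^p(X)-\sigma_i^p(Y)|\le\sum_i\sigma_i^p(X-Y),\tag{3}$$

and observed that this would give a sharp null space condition. Malek-Mohammadi, Babaie-Zadeh and Skoglund [3] took (3) from Zhang and Qiu [4] and built on it a transfer theorem for all $p\in(0,1]$.

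The argument in [4] has a gap, which was pointed out by Yue and So [5]. Their own proof of (3) uses a minimization over the orthogonal group, perturbation expansions of singular values, and two limiting arguments. Audenaert [6] obtained a stronger inequality for partial sums. He decomposes concave functions into hook functions and combines the Thompson–Freede inequalities with a four-way partition of index pairs. Further proofs are due to Foucart [7], whose aim of simplifying (3) is closest to ours, and to Lai, Liu, Li and Wang [8]. We have seen only the opening pages of these last two papers and do not compare with them step by step.

Our proof rests on the fact that the left side of (3) obeys the triangle inequality, while the right side is additive over the singular value decomposition (SVD) of $X-Y$. Only rank-one differences need to be treated, and for these the sum telescopes. The only spectral tools are two standard consequences of the min–max principle. No Lidskii, Horn or Thompson–Freede inequality is used, nor any integral representation or limit. Adding rank-one terms successively is an old device in the theory of the spectral shift function; see, e.g., [9]. The restriction of $\mathcal A$ to the singular vectors of the error is taken from [2].

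The transfer theorem [3, Theorem 1] cannot be proved verbatim: it allows arbitrary error functions, and in that generality it is false (Proposition 1). We prove a corrected version (Theorem 1), which yields the explicit guarantees of [3] at full strength (Theorem 2).

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations*: We put $n=\min(n_1,n_2)$. The vector $\sigma(X)\in\mathbb R^n$ lists the singular values of $X$ in nonincreasing order, and $X^{(r)}$ is the sum of the first $r$ terms of an SVD of $X$. Eigenvalues $\lambda_j$ of symmetric matrices are ordered in the same way. The vector $x^\downarrow$ is the nonincreasing rearrangement of $(|x_i|)$, and $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. A vector is $k$-sparse if at most $k$ of its entries are nonzero. Inequalities between vectors are entrywise.

## 2. Main Results

### 2.1. A null space condition

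The first statement is [3, Lemma 1] together with its easy converse; see also [2, 5].

**Lemma 1.** *Let $\epsilon=0$. Program (1) uniquely recovers every matrix of rank at most $r$ if and only if every $W\ne0$ with $\mathcal A(W)=0$ satisfies*

$$\sum_{i\le r}\sigma_i^p(W)<\sum_{i>r}\sigma_i^p(W).\tag{4}$$

### 2.2. RIP-based conditions

**Definition 1** ([2, 10])**.** The constant $\delta_k(A)$ is the least $\delta\ge0$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $k$-sparse $x$. The constant $\delta_k(\mathcal A)$ is defined likewise, using matrices of rank at most $k$ and the Frobenius norm.

An *RIP condition* is an inequality

$$f(\delta_{k_1},\dots,\delta_{k_J})<\delta_0.\tag{5}$$

As in [2, Lemma 5], on which [3] relies, $f$ is nondecreasing in each argument. Remark 1 treats general $f$. The error bounds to be transferred have the form

$$\|v\|_p\le g_1(x^\downarrow,\epsilon),\qquad\|v\|_2\le g_2(x^\downarrow,\epsilon),\tag{6}$$

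where $x$ is the signal, $v$ is the error, and $g_1,g_2$ are arbitrary functions.

**Definition 2.** Fix a matrix $A$. The bounds (6) *hold for competitors* if they hold with $v=x-x^*$ whenever $x$ and $x^*$ are feasible for the same instance of (2) and $\|x^*\|_p\le\|x\|_p$. They *hold on the cone* if they hold for all $x,v,\epsilon$ satisfying the tube and cone constraints

$$\|Av\|_2\le2\epsilon,\qquad\|v_{S^c}\|_p^p\le\|v_S\|_p^p+2\|x_{S^c}\|_p^p\quad\text{for all }S.\tag{7}$$

The first notion is the hypothesis of [2, Theorem 1], which is invoked in [3]. The second is what standard RIP analyses such as [10, 11] establish, since they use the optimality of $x^*$ only to obtain (7).

Every competitor satisfies (7), by the inequality $|a+b|^p\le|a|^p+|b|^p$. For $p=1$ the two notions coincide. Indeed, if $x$ is given the signs of $v$, then (7) with $S=\{i:|x_i|\ge|v_i|\}$ says that $\|x-v\|_1\le\|x\|_1$, and both vectors are feasible for $b_v=A(x-v/2)$.

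**Theorem 1.** *Let $p\in(0,1]$, let $\mathcal A$ satisfy (5), and let $b=\mathcal A(X_0)+e$ with $X_0$ arbitrary and $\|e\|_2\le\epsilon$. Let $X^*$ be a solution of (1), or any feasible point with $\|X^*\|_p\le\|X_0\|_p$. Let $\mathcal M$ be the class of matrices with $n$ columns that satisfy (5).*

*(a) If (6) holds on the cone for every $A\in\mathcal M$, then*

$$\|X_0-X^*\|_p\le g_1(\sigma(X_0),\epsilon),\qquad\|X_0-X^*\|_F\le g_2(\sigma(X_0),\epsilon).\tag{8}$$

*(b) If (6) holds for competitors for every $A\in\mathcal M$, then (8) holds with $\sigma(X_0)$ replaced by some vector $y=y^\downarrow\le2^{1/p}\sigma(X_0)$.*

*(c) Suppose that, for every $A\in\mathcal M$, program (2) with $\epsilon=0$ uniquely recovers all $r$-sparse vectors. Then (1) with $\epsilon=0$ uniquely recovers all matrices of rank at most $r$.*

For a bound of the usual form, $C$ times the best $r$-term approximation error plus $D\epsilon$, part (b) preserves the RIP condition, $r$ and $D$, and multiplies $C$ by $2^{1/p}$.

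In [3, Theorem 1], conclusion (8) is claimed whenever (6) holds for the solutions of (2). This fails even if (6) holds for all competitors in all dimensions.

**Proposition 1.** *Let $p=1/2$, $g_1(x,\epsilon)=4\|x\|_{1/2}$ and $g_2(x,\epsilon)=\sqrt2\,\|x\|_{1/2}+20\epsilon$. Then (6) holds for competitors for every matrix $A$ with $\delta_1(A)<5/6$. However, there are an operator $\mathcal A$ on $\mathbb R^{2\times2}$ with $\delta_1(\mathcal A)<5/6$ and a matrix $X_0$ for which (1), with $\epsilon=0$, has a unique solution $X^*$, and*
$$\|X_0-X^*\|_F>g_2(\sigma(X_0),0).$$

The faulty step is [3, Lemma 4]. Its proof would need $|\sigma_i(X)-\sigma_i(Y)|^p$ on the left of (3), in place of the smaller quantity $|\sigma_i^p(X)-\sigma_i^p(Y)|$. The explicit guarantees of [3] survive, because they fall under Theorem 1(a).

**Theorem 2.** *Let $X_0,X^*$ be as in Theorem 1, let $1\le r\le t$ be integers with $r\le n$, and suppose $\delta=\delta_{2t}(\mathcal A)<1$. Choose either*

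$$\text{(i)}\ \ \kappa=\frac{(1+\sqrt2)\delta}{2(1-\delta)},\quad\lambda=\frac{(1+\sqrt2)\sqrt{1+\delta}}{1-\delta},\qquad\text{or}\qquad\text{(ii)}\ \ \kappa=\sqrt{\frac{1+\delta}{1-\delta}},\quad\lambda=\frac2{\sqrt{1-\delta}}.$$

*Assume that $\mu=\kappa(r/t)^{1/p-1/2}<1$. With $K=2^{1/p-1}(1-\mu^p)^{-1/p}$ and $\tau=\|X_0-X_0^{(r)}\|_p$, we have*

$$\begin{aligned}
\|X_0-X^*\|_p&\le2^{1/p}K\big[(1+\mu^p)^{1/p}\tau+\lambda r^{1/p-1/2}\epsilon\big],\\
\|X_0-X^*\|_F&\le2^{1/p}K(1+2\kappa)\,t^{1/2-1/p}\tau+\lambda\big[2+K(1+2\kappa)\big]\epsilon.
\end{aligned}$$

In the two cases, the assumption $\mu<1$ reads

$$\delta_{2t}<\frac{2(\sqrt2-1)(t/r)^{1/p-1/2}}{2(\sqrt2-1)(t/r)^{1/p-1/2}+1}\qquad\text{and}\qquad\delta_{2t}<\frac{(t/r)^{2/p-1}-1}{(t/r)^{2/p-1}+1}.$$

Case (i) is [3, Proposition 2], the matrix form of a theorem of Foucart and Lai [11]; see also [12]. Case (ii) is [3, Theorem 2], with the same constants. Taking $t=r$ in (i) gives the threshold $\approx0.4531$ on $\delta_{2r}$. Taking $t=r+1$ shows that $\delta_{2r+2}<1$ suffices for all small enough $p$.

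## 3. Proofs of results

### 3.1. Preliminaries

We use two consequences of the min–max principle [13, Chapter III]:

- $\sigma_{i+1}(X)\le\sigma_1(X-Z)$ whenever $\operatorname{rank}Z\le i$.
- Adding a positive semidefinite matrix to a symmetric matrix decreases none of its ordered eigenvalues.

The next lemma is the rank-one case of classical inequalities of Weyl and Mirsky. Its standard proof is included for completeness.

**Lemma 2.** *Let $X-Y=s\,u_1u_2^T$, where $u_1,u_2$ are unit vectors and $s\ge0$. Then $\sigma_{i+1}(X)\le\sigma_i(Y)$ and $\sigma_{i+1}(Y)\le\sigma_i(X)$ for $i<n$, and $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le s$.*

*Proof.* The first inequality follows by taking $Z=X-Y+Y^{(i-1)}$, and the second by symmetry.

For the third, let $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. This matrix has trace zero, and its eigenvalues are $\pm\sigma_i(X)$ together with $|n_1-n_2|$ zeros. With $q_\pm=(u_1,\pm u_2)/\sqrt2$, put
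$$M=\widehat X+s\,q_-q_-^T=\widehat Y+s\,q_+q_+^T.$$
Both $\lambda_j(\widehat X)$ and $\lambda_j(\widehat Y)$ are at most $\lambda_j(M)$, so they differ by at most $2\lambda_j(M)-\lambda_j(\widehat X)-\lambda_j(\widehat Y)$. Summing over $j$ gives $2\sum_i|\sigma_i(X)-\sigma_i(Y)|\le2\operatorname{tr}M=2s$. ∎

We now come to the central argument. The choice $\varphi(s)=s^p$ gives (3).

**Lemma 3** (concave Mirsky inequality)**.** *If $\varphi:[0,\infty)\to[0,\infty)$ is concave and $\varphi(0)=0$, then all $X,Y\in\mathbb R^{n_1\times n_2}$ satisfy*

$$d(X,Y):=\sum_{i=1}^n\big|\varphi(\sigma_i(X))-\varphi(\sigma_i(Y))\big|\le\sum_{i=1}^n\varphi(\sigma_i(X-Y)).$$

*Proof.* Pass from $Y$ to $X$ by adding the terms of an SVD of $X-Y$ one at a time. Since $d$ obeys the triangle inequality, it suffices to show that $d(X,Y)\le\varphi(s)$ in the setting of Lemma 2. Let $\alpha_i\le\beta_i$ be the numbers $\sigma_i(X),\sigma_i(Y)$ in increasing order, and put $c_i=\sum_{j\ge i}(\beta_j-\alpha_j)$, with $c_{n+1}=0$. Lemma 2 gives $\beta_{i+1}\le\alpha_i$ and $c_1\le s$. The intervals $[\alpha_j,\beta_j]$ with $j>i$ therefore lie in $[0,\alpha_i]$ without overlapping, so $c_{i+1}\le\alpha_i$. Thus $[c_{i+1},c_i]$ is the interval $[\alpha_i,\beta_i]$ moved to the left, and such a move cannot decrease the increment of a concave function. Hence

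$$d(X,Y)=\sum_i\big[\varphi(\beta_i)-\varphi(\alpha_i)\big]\le\sum_i\big[\varphi(c_i)-\varphi(c_{i+1})\big]=\varphi(c_1)\le\varphi(s),$$

where the last step holds because a nonnegative concave function on $[0,\infty)$ is nondecreasing. ∎

**Lemma 4.** *Let $\|X^*\|_p\le\|X_0\|_p$, $x=\sigma(X_0)$ and $w=\sigma(X_0-X^*)$. Then, for every $S\subseteq\{1,\dots,n\}$,*

$$\|w_{S^c}\|_p^p\le\|w_S\|_p^p+2\|x_{S^c}\|_p^p.\tag{9}$$

*Proof.* Applying (3) to $X_0$ and $X_0-X^*$ gives
$$\sum_{i\in S}(x_i^p-w_i^p)+\sum_{i\notin S}(w_i^p-x_i^p)\le\|X^*\|_p^p\le\sum_ix_i^p,$$
which rearranges to (9). ∎

### 3.2. Proofs

*Proof of Lemma 1.* Let $\operatorname{rank}X_0\le r$. If some feasible $X^*\ne X_0$ has $\|X^*\|_p\le\|X_0\|_p$, then (9) with $S=\{1,\dots,r\}$ shows that $W=X_0-X^*$ violates (4). Conversely, suppose that a nonzero $W$ in the null space violates (4). Then $W^{(r)}-W$ has the same measurements as $W^{(r)}$ and no larger quasi-norm, so $W^{(r)}$ is not uniquely recovered. ∎

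*Proof of Theorem 1.* Put $x=\sigma(X_0)$ and take an SVD $X_0-X^*=U\operatorname{diag}(w)V^T$, where $U$ and $V$ have $n$ orthonormal columns. Define $A$ by

$$Az=\mathcal A\big(U\operatorname{diag}(z)V^T\big).\tag{10}$$

The map $z\mapsto U\operatorname{diag}(z)V^T$ is a Euclidean isometry that sends $k$-sparse vectors to matrices of rank at most $k$. Hence $\delta_k(A)\le\delta_k(\mathcal A)$ for all $k$, and $A\in\mathcal M$. Since $X_0$ and $X^*$ are feasible, $\|Aw\|_2\le2\epsilon$. The two errors in (8) equal $\|w\|_p$ and $\|w\|_2$.

(a) By (9), the constraints (7) hold with $v=w$. So (6) gives (8).

(b) Put $y_i=\min(w_i,2^{1/p}x_i)$, so that $y=y^\downarrow\le2^{1/p}x$. For $S=\{i:w_i\le2^{1/p}x_i\}$, inequality (9) gives

$$\|y-w\|_p^p\le\|w_{S^c}\|_p^p\le\|w_S\|_p^p+2\|x_{S^c}\|_p^p=\|y\|_p^p.$$

Both $y$ and $y-w$ are feasible for (2) with $b_v=A(y-w/2)$. So (6) applies with signal $y$ and error $w$.

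(c) If $\epsilon=0$ and $\operatorname{rank}X_0\le r$, then the vector $y$ just constructed is $r$-sparse. Its unique recovery forces $y-w=y$, that is, $X^*=X_0$. ∎

**Remark 1.** Suppose that the vector hypotheses hold for any number of columns, and that $g_1,g_2$ are unaffected by appending zeros. Then $f$ may be arbitrary. By compactness, $\delta_{k_j}(\mathcal A)$ is attained at a matrix of rank at most $k_j$. Its singular vectors define, through (10), a matrix $A_j$ with $\delta_{k_j}(A_j)=\delta_{k_j}(\mathcal A)$. The constant $\delta_k$ of a block diagonal matrix is the maximum of those of its blocks. Thus $A\oplus A_1\oplus\dots\oplus A_J$ has exactly the constants $\delta_{k_j}(\mathcal A)$, and the proof applies to it after padding $x,w,y$ with zeros.

*Proof of Proposition 1.* We first verify the vector bounds. The bound $g_1$ follows from $\|v\|_{1/2}^{1/2}\le2\|x\|_{1/2}^{1/2}$. For $g_2$, the case $x=0$ is trivial, so we scale to $\|x\|_{1/2}=1$. Then $\|v\|_2\le\|v\|_1\le2$, which settles the case $\epsilon\ge0.03$. If $\|v\|_\infty\le1$, then $\|v\|_2^2\le\|v\|_1\le2$. We may therefore assume $\epsilon<0.03$ and, after reordering, $|v_1|>1$.

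Let $s=\sum_{j>1}|v_j|$. The columns of $A$ have norms between $\sqrt{1/6}$ and $\sqrt{11/6}$. Hence $\sqrt{1/6}\le2\epsilon+s\sqrt{11/6}$, which gives $s>1/4$.

Put $\alpha=1-|x_1|^{1/2}$, $\beta=1-|x_1^*|^{1/2}$ and $\gamma=\alpha+\beta$. Then $\alpha,\beta\in[0,1]$, and

$$\tfrac12<\sqrt s\le\sum_{j>1}|v_j|^{1/2}\le\gamma,\qquad1<|v_1|\le(1-\alpha)^2+(1-\beta)^2\le\min\{2-\gamma,\ 1+(1-\gamma)^2\}.$$

So $\gamma\in(1/2,1)$, and
$$\|v\|_2^2\le v_1^2+s^2\le\big(1+(1-\gamma)^2\big)^2+\gamma^4.$$
The right side is convex in $\gamma$, equals $13/8$ at $\gamma=1/2$, and equals $2$ at $\gamma=1$. Thus $\|v\|_2\le\sqrt2$.

For the matrix example, let $P$ and $Q$ be the orthogonal projections onto the lines spanned by $(\sqrt2,1)$ and $(\sqrt2,-1)$. Put $W=P+\rho Q$. Let $\mathcal A$ be the orthogonal projection of $\mathbb R^{2\times2}$ onto $W^\perp$, written in orthonormal coordinates. Then

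$$\|\mathcal A(X)\|_2^2=\|X\|_F^2-\frac{\langle X,W\rangle^2}{\|W\|_F^2},\qquad\text{so}\qquad\delta_1(\mathcal A)=\frac{\sigma_1^2(W)}{\|W\|_F^2}.$$

At $\rho=1$ we have $W=\operatorname{diag}(4/3,2/3)$, so $\delta_1(\mathcal A)=4/5$ and $\|W\|_F^2=20/9$. Fix $\rho\in(0,1)$ so close to $1$ that $\delta_1(\mathcal A)<5/6$ and $\|W\|_F^2>2$.

We claim that $Z=aP-cQ$ satisfies $\|Z\|_{1/2}\ge|a|+|c|$ for all real $a,c$. Here $\operatorname{tr}Z=a-c$, $\det Z=-8ac/9$, and
$$\|Z\|_{1/2}=\sigma_1(Z)+\sigma_2(Z)+2|\det Z|^{1/2}.$$
If $ac\le0$, then $\|Z\|_{1/2}\ge|\operatorname{tr}Z|=|a|+|c|$. If $ac>0$, the eigenvalues of $Z$ have opposite signs, so $(\sigma_1(Z)+\sigma_2(Z))^2=(\operatorname{tr}Z)^2+4|\det Z|$. Then $\|Z\|_{1/2}^2\ge(a-c)^2+64ac/9\ge(a+c)^2$, which proves the claim.

Take $X_0=P$. The feasible matrices are $(1-\theta)P-\theta\rho Q$ with $\theta\in\mathbb R$. By the claim, their quasi-norms are at least $|1-\theta|+\rho|\theta|$, which exceeds $\rho$ unless $\theta=1$. So $X^*=-\rho Q$ is the unique solution, and
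$$\|X_0-X^*\|_F=\|W\|_F>\sqrt2=g_2(\sigma(X_0),0).\qquad∎$$

*Proof of Theorem 2.* The condition $\delta_{2t}\le\delta$ has the form (5), with $f$ a step function. By Theorem 1(a), it suffices to derive the vector bounds from (7) when $\delta_{2t}(A)\le\delta$. We give the calculation, which is that of [11] and [3], to confirm that it uses nothing else.

Let $S_0$ index $r$ largest entries of $x$ in magnitude, and put $\tau=\|x_{S_0^c}\|_p$ and $h=\|v_{S_0^c}\|_p$. Split $S_0^c$ into blocks $S_1,S_2,\dots$ of size $t$ (the last possibly smaller), in order of decreasing $|v_i|$. For $j\ge2$, each entry of $v_{S_j}$ has magnitude at most $t^{-1/p}\|v_{S_{j-1}}\|_p$. Therefore

$$\Sigma:=\sum_{j\ge2}\|v_{S_j}\|_2\le t^{1/2-1/p}\sum_{j\ge1}\|v_{S_j}\|_p\le t^{1/2-1/p}h.$$

Write $a_j=\|v_{S_j}\|_2$ and $z=v_{S_0}+v_{S_1}=v-\sum_{j\ge2}v_{S_j}$. We claim that

$$\max(a_0,a_1)\le\lambda\epsilon+\kappa\Sigma.\tag{11}$$

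In case (ii), this follows from $\sqrt{1-\delta}\,\|z\|_2\le\|Az\|_2\le2\epsilon+\sqrt{1+\delta}\,\Sigma$. In case (i), polarization gives $|\langle Av_{S_i},Av_{S_j}\rangle|\le\delta a_ia_j$ for $i\ne j$ [10, Lemma 2.1]. Hence

$$(1-\delta)(a_0^2+a_1^2)\le\Big\langle Az,\ Av-\sum_{j\ge2}Av_{S_j}\Big\rangle\le\big(2\epsilon\sqrt{1+\delta}+\delta\Sigma\big)(a_0+a_1).$$

Now (11) follows from $a_j(a_0+a_1)\le\frac{1+\sqrt2}2(a_0^2+a_1^2)$ for $j=0,1$.

Put $\eta=\lambda r^{1/p-1/2}\epsilon$. Hölder's inequality and (11) give $\|v_{S_0}\|_p^p\le\eta^p+\mu^ph^p$. The cone constraint for $S_0$ then yields $(1-\mu^p)h^p\le2\tau^p+\eta^p$. Consequently,

$$\|v\|_p^p\le\frac{2(1+\mu^p)\tau^p+2\eta^p}{1-\mu^p},\qquad\|v\|_2\le a_0+a_1+\Sigma\le2\lambda\epsilon+(1+2\kappa)\,t^{1/2-1/p}\Big(\frac{2\tau^p+\eta^p}{1-\mu^p}\Big)^{1/p}.$$

The stated bounds follow from $r\le t$ and the inequality $(a^p+c^p)^{1/p}\le2^{1/p-1}(a+c)$ for $a,c\ge0$. ∎

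## 4. Conclusion

The concave Mirsky inequality reduces to rank-one perturbations, where it follows from interlacing and a telescoping sum. It places the singular values of the recovery error in the same cone as the error in the vector problem. This gives the null space condition, the transfer of exact recovery, and the unchanged transfer of bounds proved on that cone, including both explicit bounds of [3]. Unchanged transfer of arbitrary bounds is false. We have not determined the best factor in Theorem 1(b), nor whether a similar statement holds when (6) is assumed only for exact minimizers.

## References

[1] B. Recht, M. Fazel, P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010) 471–501.

[2] S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A simplified approach to recovery conditions for low rank matrices, Proc. IEEE ISIT, 2011; arXiv:1103.1178.

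[3] M. Malek-Mohammadi, M. Babaie-Zadeh, M. Skoglund, Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices, arXiv:1407.3716.

[4] Y. Zhang, L. Qiu, From subadditive inequalities of singular values to triangle inequalities of canonical angles, SIAM J. Matrix Anal. Appl. 31 (2010) 1606–1620.

[5] M.-C. Yue, A. M.-C. So, A perturbation inequality for the Schatten $p$-quasi-norm and its applications in low-rank matrix recovery, arXiv:1209.0377.

[6] K. M. R. Audenaert, A generalisation of Mirsky's singular value inequalities, arXiv:1410.4941.

[7] S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018) 99–103.

[8] M.-J. Lai, Y. Liu, S. Li, H. Wang, On the Schatten $p$-quasi-norm minimization for low-rank matrix recovery, Appl. Comput. Harmon. Anal. 51 (2021) 157–170.

[9] D. Hundertmark, B. Simon, An optimal $L^p$-bound on the Krein spectral shift function, J. Anal. Math. 87 (2002) 199–208.

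[10] E. J. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Math. Acad. Sci. Paris 346 (2008) 589–592.

[11] S. Foucart, M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (2009) 395–407.

[12] J. A. Chávez-Domínguez, D. Kutzarova, Stability of low-rank matrix recovery and its connections to Banach space geometry, arXiv:1406.6712.

[13] R. Bhatia, Matrix Analysis, Springer, 1997.
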